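# Noise-Induced Error Estimate and Convergence for Dynamic Data Valuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural dynamic data valuation (NDDV) reads the value of each data point off the states and co-states of a stochastic control problem. Its existing analysis assumes costs of bounded curvature and draws no benefit from the noise. We ask whether the noise can replace that assumption. Let the state costs be merely $K$-Lipschitz, the control cost $1$-strongly convex, the noise level $\sigma$, and the horizon $\tau$, divided into $T$ steps. We prove that if $\sigma>12K\sqrt\tau$, the unmodified forward–backward iteration converges geometrically to the unique global minimizer, and the expected data values converge with it. Both conclusions can fail if $\sigma\le K\sqrt\tau/2$. These thresholds do not depend on the dimension, the dataset size or $T$. Convexity does not explain the convergence: we determine the optimal constant in the quadratic error estimate up to an absolute factor, and deduce that the noise needed to guarantee a convex loss has order $K\sqrt\tau(\log T)^{1/4}$. The iteration avoids the logarithm because its controls inherit bounded quadratic variation from the co-states.

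**Keywords:** Data valuation, Neural dynamic data valuation, Method of successive approximations, Regularization by noise.

## 1. Introduction

Data valuation assigns to each training example a score for its effect on learning. The standard choice is the Shapley value [1, 2], whose definition involves retraining on subsets of the data. NDDV [3] instead moves all data points along one controlled diffusion and scores each by pairing its state with its co-state.

Liang, Gao and Zhang [4] began the error and convergence analysis of this model, assuming costs with Lipschitz gradients. However, the terminal cost contains a learned weight, whose curvature is not under the user's control. The noise level $\sigma$ is. This work asks how much noise is needed to dispense with smoothness. The answer is expressed through

$$\kappa=\frac{K\sqrt\tau}{\sigma},\qquad \Gamma=\sqrt{1+\kappa^2\log(1+T/\kappa^2)}.\tag{1}$$

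Algorithm 1 of [4] is the method of successive approximations (MSA). Because MSA can diverge, existing analyses penalize or damp its update, and they rely on smooth state costs [5–8]. Reisinger, Stockinger and Zhang [9] prove linear convergence of a related method to a stationary point for nonconvex state costs, also assuming Lipschitz gradients. Iterations for coupled forward–backward equations need the corresponding Lipschitz condition [10, 11]. Solutions with measurable coefficients are known to exist [12], but they are constructed by approximating the coefficients.

Gaussian smoothing [13] gives a smoothness constant $O(\kappa)$ for deterministic controls. An adapted control can react to every noise increment except the last, and the same argument then gives only $O(\kappa\sqrt T)$.

Our contributions are the following.

- **Sharp error estimate.** On controls bounded by $K$, the state part of the loss has smoothness constant $O(\kappa\Gamma)$. This is optimal for all $\kappa$ and $T$. On a convex set containing every MSA output, the constant improves to $O(\kappa+\kappa^2)$ (Theorems 1 and 5).
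- **Convergence without smoothness or convexity.** For $\kappa<1/12$, unmodified MSA converges to the global minimizer with ratio $12\kappa$. For $\kappa\ge2$, controls and values can oscillate forever (Theorems 2 and 4).
- **A guarantee at every noise level.** Damped MSA drives its residual to zero, with a bound independent of curvature and of $T$ (Theorem 3).
- **A separate threshold for convexity.** The largest $\kappa$ that guarantees a convex loss has order $(\log eT)^{-1/4}$ (Corollary 2).

Several tools are borrowed. Brownian averaging of bounded measurable functions is the theme of Davie [14]. Freezing the drift near the final time is an idea used in [15], which we replace by an exact delay identity. Conditional energy estimates for MSA appear in [7]. The lower bounds use lacunary series [16] and the two-step energy of symmetric neural networks [17].

## 2. Problem Formulation and Preliminaries

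This section fixes the model. The letters $c,C$ denote positive absolute constants, and $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor.

### 2.1. Controlled Dynamics

Let $N\ge2$, $\tau=T\Delta t$, $\sigma>0$ and $0\le a\Delta t\le1$. Let $W$ be a standard Brownian motion in $\mathbb R^d$. Write $\mathbb E^r$ for conditioning on its history up to time $r$, and put $\mathbb E_t=\mathbb E^{t\Delta t}$. As in [4],

$$X_{i,t+1}=X_{i,t}+\big[a(\mu_t-X_{i,t})+\psi_{i,t}\big]\Delta t+\sigma\Delta W_t,\qquad X_{i,0}=x_i,$$

where $\mu_t=\frac1N\sum_iX_{i,t}$. A *control* is an adapted, square-integrable family $(\psi_{i,t})_{i\le N,\,0\le t<T}$. Controls carry the inner product

$$\langle\psi,\psi'\rangle=\frac{\Delta t}N\sum_{i,t}\mathbb E[\psi_{i,t}\cdot\psi'_{i,t}]$$

and its norm $\|\cdot\|$.

Let $J$ be the $N\times N$ averaging matrix, $\rho=1-a\Delta t$, and $A=\rho I+(1-\rho)J$. Then $A^n=\rho^nI+(1-\rho^n)J$ is symmetric and stochastic, and

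$$X_{i,n}=(A^nx)_i+\Delta t\sum_{t<n}(A^{n-1-t}\psi_t)_i+\sigma W_{n\Delta t}.\tag{2}$$

For $n\ge1$, the last noise increment ensures that $X_{i,n}$ has a density.

### 2.2. Cost Functional

The training loss is $\mathcal L=\mathcal R+\mathcal G$, where

$$\mathcal R(\psi)=\frac{\Delta t}N\sum_{i,t}\mathbb E\,R(\psi_{i,t}),\qquad \mathcal G(\psi)=\frac1N\sum_i\sum_{n=1}^T\mathbb E\,G_{i,n}(X_{i,n}).$$

For $n<T$, the function $G_{i,n}$ is a running state cost. The weighted terminal cost is $G_{i,T}=\mathcal V(\Phi_i;\theta)\Phi_i$. Algorithm 1 of [4] does not differentiate the weight. That convention is covered by taking $G_{i,T}=\int_0^{\Phi_i}\mathcal V(z;\theta)\,dz$.

### 2.3. Hamiltonian and Adjoint Variables

Put $g_{i,n}=\nabla G_{i,n}$ and $g_n(X_n)=(g_{i,n}(X_{i,n}))_i$. The exact discrete adjoint, multiplied by $N$, satisfies

$$Y_T=-g_T(X_T),\qquad P_t=\mathbb E_tY_{t+1},\qquad Y_t=AP_t-g_t(X_t).$$

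Hence

$$P_t[\psi]=-\sum_{n>t}A^{n-1-t}\,\mathbb E_t\,g_n(X_n).\tag{3}$$

The part of the Hamiltonian that depends on the control $u$ is $u\cdot P_{i,t}-R(u)$. With $\Pi(p)=\arg\max_u\{u\cdot p-R(u)\}$, one iteration of MSA is

$$\psi^{k+1}=\mathcal S\psi^k,\qquad(\mathcal S\psi)_{i,t}=\Pi(P_{i,t}[\psi]).\tag{4}$$

### 2.4. Dynamic Valuation Definition

Following [4], set

$$U_i=-X_{i,T}\cdot Y_{i,T},\qquad \phi_i=U_i-\frac1{N-1}\sum_{j\ne i}U_j=\frac N{N-1}(U_i-\bar U),$$

where a bar denotes the average over $i$. We study the expected values $v_i(\psi)=\mathbb E\phi_i$ in the norm $|v|_N^2=\frac1N\sum_iv_i^2$.

### 2.5. Regularity Assumptions

**Assumption 1.** Each $G_{i,n}:\mathbb R^d\to\mathbb R$ is $K_n$-Lipschitz, and $\sum_nK_n\le K$ with $K>0$.

**Assumption 2.** The function $R:\mathbb R^d\to[0,\infty]$ is lower semicontinuous and $1$-strongly convex, with $R(0)=0$.

Infinite values of $R$ encode convex constraints. If $R$ is $\lambda$-strongly convex, dividing the loss by $\lambda$ replaces $K$ by $K/\lambda$. Unlike [4], we do not let the costs depend on $\mu_n$. The noise cancels in $X_{i,n}-\mu_n$, so it cannot smooth a function of that difference.

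The map $\Pi$ is $1$-Lipschitz and $\Pi(0)=0$. By Rademacher's theorem, $g_{i,n}(X_{i,n})$ is defined almost surely. Dominated convergence and (2) give

$$\frac d{d\varepsilon}\mathcal G(\psi+\varepsilon h)=-\langle P[\psi+\varepsilon h],h\rangle.\tag{5}$$

For an adapted sequence $\xi$, let $[\xi]$ be the least constant such that

$$\mathbb E_{t_0}\sum_{j\ge1}|\xi_{t_j}-\xi_{t_{j-1}}|^2\le[\xi]^2\quad\text{a.s.}$$

for all deterministic $t_0\le t_1\le\cdots$. This is a seminorm by the conditional Minkowski inequality. We use the convex sets

$$\mathcal A=\{\psi:|\psi_{i,t}|\le K\text{ for all }i,t\},\qquad\mathcal A_0=\{\psi\in\mathcal A:[\psi_i]\le5K\text{ for all }i\}.$$

## 3. Error Estimate

This section bounds the response of the co-states, the loss and the values to a change of control. Assumptions 1 and 2 hold from now on.

### 3.1. Auxiliary Lemma: Smoothing Under an Adapted Drift

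**Lemma 1.** Let $X=x+\Delta t\sum_{t<T}b_t+\sigma W_\tau$, where $b$ is adapted and $|b_t|\le K$. Let $f:\mathbb R^d\to\mathbb R^{d'}$ be smooth and bounded, with bounded derivatives, and put $D_s=\mathbb E^s\nabla f(X)$. Then

$$\sigma^2\,\mathbb E^r\!\int_r^\tau|D_s|^2ds\le\gamma^2\,\mathbb E^r|f(X)|^2\qquad(0\le r\le\tau),\tag{6}$$

where one may take

1. $\gamma=C\Gamma$ in general;
2. $\gamma=C(1+\kappa)$ if $[b]\le12K$;
3. $\gamma=6$ if $[b]\le12K$ and $\kappa\le1/12$.

*Proof.* Divide time by $\tau$ and the state by $\sigma\sqrt\tau$. This reduces the claim to $\sigma=\tau=1$ and $K=\kappa$. We regard $b$ as a step function on $[0,1)$ with cells $[t/T,(t+1)/T)$.

*Step 1: changing the drift without changing the endpoint.* Put

$$\ell=\min\{1,\max\{1/T,\kappa^{-2}\}\},\qquad r_0=1-\ell.$$

For $r_0\le s<1$, define

$$s'=\max\{2s-1,r_0\},\qquad\beta_s=2(b_s-b_{s'}).$$

A change of variables gives $\int_{r_0}^1b_{s'}ds=\frac\ell2b_{r_0}+\frac12\int_{r_0}^1b_sds$. Therefore

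$$\int_{r_0}^1b_s\,ds=\ell b_{r_0}+\int_{r_0}^1\beta_s\,ds.$$

It follows that the adapted process

$$Z_s=x+\int_0^{r_0}b+\ell b_{r_0}+\int_{r_0}^s\beta+W_s\qquad(r_0\le s\le1)$$

ends at $Z_1=X$.

Let $\bar\beta=\|\beta\|_\infty\le4\kappa$. If $\ell=1/T$, then $\beta=0$. Otherwise $\ell=\min\{1,\kappa^{-2}\}$. In both cases

$$M:=\sqrt2\,e^{\bar\beta^2\ell}\le\sqrt2\,e^{16\min\{1,\kappa^2\}}.$$

*Step 2: energy estimates.* Let $w(s,z)=\mathbb Ef(z+W_{1-s})$ and $w_j(s)=\nabla^jw(s,Z_s)$. Itô's formula gives $dw_j=w_{j+1}(\beta\,ds+dW)$. Fix $r\ge r_0$ and set

$$F_r^2=\mathbb E^r|f(X)|^2,\qquad e_j(s)=e^{2\bar\beta^2(s-r)}\,\mathbb E^r|w_j(s)|^2.$$

Since $2\bar\beta|w_j||w_{j+1}|\le\frac12|w_{j+1}|^2+2\bar\beta^2|w_j|^2$, we have $e_j'\ge\frac12e_{j+1}$. Hence

$$\int_r^1e_1\le2e_0(1)\le M^2F_r^2,\qquad\int_r^1(1-s)e_2\le2\int_r^1(1-s)e_1'\le2M^2F_r^2.\tag{7}$$

The last inequality follows by integration by parts.

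Suppose that a constant $\nu$ satisfies

$$\mathbb E^r\int_r^1\frac{|\beta_s|^2}{1-s}\,ds\le\nu^2\qquad(r_0\le r<1).\tag{8}$$

We have $D_r=w_1(r)+\mathbb E^r\int_r^1w_2\beta\,ds$. By (7), (8) and Cauchy–Schwarz,

$$|D_r-w_1(r)|\le\sqrt2M\nu F_r.$$

Apply this at each $s\ge r$. Using $\mathbb E^rF_s^2=F_r^2$ and the first bound in (7), we obtain

$$\Big(\mathbb E^r\int_r^1|D_s|^2ds\Big)^{1/2}\le M\big(1+\sqrt{2\ell}\,\nu\big)F_r.$$

For $r<r_0$, the function $s\mapsto\mathbb E^r|D_s|^2$ is nondecreasing because $D$ is a martingale. Its integral over $[r,1]$ is thus at most $\ell^{-1}$ times its integral over $[r_0,1]$. Consequently (6) holds for every $r$ with

$$\gamma=M\big(\ell^{-1/2}+\sqrt2\,\nu\big).\tag{9}$$

*Step 3: general drifts.* If $T<\kappa^2$, we may take $\nu=0$, and $\ell^{-1}=T\le\Gamma^2/\log2$.

If $T\ge\kappa^2$, then $\ell^{-1}\le1+\kappa^2\le C\Gamma^2$. Moreover $\beta_s=0$ for $s\ge1-\frac1{2T}$, so we may take

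$$\nu^2=16\kappa^2\log(2T\ell)\le32\kappa^2\log(1+T/\kappa^2).$$

This proves the first assertion.

*Step 4: drifts with $[b]\le12\kappa$.* Each $s\in[r,1)$ has a unique representation $s_j=1-2^{-j}y$ with $j\ge0$ and $\frac{1-r}2<y\le1-r$. Hence

$$\int_r^1\frac{|\beta_s|^2}{1-s}\,ds=4\int_{(1-r)/2}^{1-r}\sum_{j\ge0}|b_{s_j}-b_{s_j'}|^2\,\frac{dy}y,$$

and $s_j'=s_{j-1}$ for $j\ge1$.

Fix $y$. The term $j=0$ is at most $4\kappa^2$. Later terms vanish while $s_j$ stays in the cell containing $r$. The first term with $s_j$ in a later cell is at most $4\kappa^2$. That cell begins after time $r$, so the sum of the remaining terms has $\mathbb E^r$-expectation at most $[b]^2\le144\kappa^2$.

Thus (8) holds with $\nu^2=608(\log2)\kappa^2$, which gives $\sqrt2\,\nu\le30\kappa$. Since $\ell^{-1}\le1+\kappa^2$ always, (9) proves the second assertion. If $\kappa\le1/12$, then $\ell=1$, and (9) is at most $\frac72\sqrt2\,e^{1/9}<6$. ∎

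### 3.2. Bound on the Adjoint Variable

A single iteration of MSA produces a control to which the improved bounds apply.

**Lemma 2.**

1. For every control $\psi$, both $P[\psi]$ and $\mathcal S\psi$ belong to $\mathcal A_0$.
2. Let $b_t=(A^{n-1-t}\psi_t)_i$ for $t<n$. If $\psi\in\mathcal A$, then $|b_t|\le K$. If $\psi\in\mathcal A_0$, then also $[b]\le12K$.

*Proof.* Let $\chi_t\in[0,1]$ be deterministic, with total variation $\mathrm{TV}(\chi)$. Splitting the increments of a product gives

$$[\chi\xi]\le[\xi]+\mathrm{TV}(\chi)\,\|\xi\|_\infty.\tag{10}$$

The martingale $\xi^n_{i,t}=-\mathbb E_tg_{i,n}(X_{i,n})$ and its average $\bar\xi^n_t$ are bounded by $K_n$. Their increments are orthogonal, so their seminorms are at most $K_n$. By (3),

$$P_{i,t}=\sum_n\mathbf 1_{t<n}\big(\rho^{n-1-t}\xi^n_{i,t}+(1-\rho^{n-1-t})\bar\xi^n_t\big).$$

Hence $|P_{i,t}|\le K$. The two coefficient sequences, including the indicator, have total variation at most $2$ and $1$. By (10), $[P_i]\le5K$. Applying $\Pi$ increases neither bound.

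For the second assertion, write $b_t=\rho^{n-1-t}\psi_{i,t}+(1-\rho^{n-1-t})\bar\psi_t$. This is a convex combination with monotone coefficients, so (10) gives $[b]\le2(5K+K)$. ∎

### 3.3. Main Stability Estimate

Put $B=\max_i|x_i|+K\tau+\sigma\sqrt{d\tau}$.

**Theorem 1.** For $\psi,\psi'\in\mathcal A$, the following hold with $\gamma=C\Gamma$:

$$\|P[\psi']-P[\psi]\|\le2\kappa\gamma\,\|\psi'-\psi\|,\tag{11}$$

$$\big|\mathcal G(\psi')-\mathcal G(\psi)+\langle P[\psi],\psi'-\psi\rangle\big|\le\kappa\gamma\,\|\psi'-\psi\|^2,\tag{12}$$

$$|v(\psi')-v(\psi)|_N\le\frac{2\gamma KB}\sigma\,\|\psi'-\psi\|.\tag{13}$$

For $\psi,\psi'\in\mathcal A_0$, one may take $\gamma=C(1+\kappa)$, and $\gamma=6$ if $\kappa\le1/12$.

*Proof.* Let $h=\psi'-\psi$. By convexity of the control sets and Lemma 2, Lemma 1 applies to each $X_{i,n}$ under $\psi+\varepsilon h$, for $0\le\varepsilon\le1$. Shortening the horizon to $n$ steps decreases $\kappa$ and leaves $T/\kappa^2$ unchanged, so the same $\gamma$ serves for all $n$.

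Suppose first that each $g_{i,n}$ is smooth with bounded derivatives. Let $\eta$ be any control and fix $(i,n)$. Let $p,\tilde p$ be the step functions on $[0,n\Delta t)$ with values $(A^{n-1-t}h_t)_i$ and $(A^{n-1-t}\eta_t)_i$. Put $H_s=\int_0^sp$ and $\tilde H_s=\int_0^s\tilde p$.

By (2) and (3), the contribution of $(i,n)$ to $-N\frac d{d\varepsilon}\langle P[\psi+\varepsilon h],\eta\rangle$ is

$$\mathbb E\big[\tilde H_{n\Delta t}\cdot\nabla g_{i,n}(X_{i,n})H_{n\Delta t}\big]=\mathbb E\int_0^{n\Delta t}\big(\tilde p_s\cdot D_sH_s+\tilde H_s\cdot D_sp_s\big)\,ds,\tag{14}$$

where $D_s=\mathbb E^s\nabla g_{i,n}(X_{i,n})$. The equality is the product rule followed by conditioning.

Since $|H_s|^2\le\tau\int_0^s|p|^2$, Fubini's theorem and (6) give

$$\mathbb E\int|D_s|^2|H_s|^2ds\le\tau\,\mathbb E\int|p_r|^2\,\mathbb E^r\!\int_r^{n\Delta t}|D_s|^2ds\,dr\le\frac{\tau\gamma^2K_n^2}{\sigma^2}\|p\|_{L^2}^2.$$

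The same bound holds for $\tilde H$ and $\tilde p$. Hence (14) has modulus at most $2\sqrt\tau\gamma K_n\sigma^{-1}\|p\|_{L^2}\|\tilde p\|_{L^2}$.

The matrix $A$ is a Euclidean contraction, so the average over $i$ of $\|p\|_{L^2}\|\tilde p\|_{L^2}$ is at most $\|h\|\|\eta\|$. Summing over $n$ and integrating in $\varepsilon$ proves (11) in the smooth case.

In general, mollify $g_{i,n}$. The mollifications are bounded by $K_n$ and converge almost everywhere. The states under $\psi$ and $\psi'$ have densities, so (11) passes to the limit by dominated convergence. Inequality (12) follows from (5) and (11).

For (13), let $f$ be a smooth, compactly supported scalar function with $|f(z)|\le K|z|$. By (2), $\|f(X_{i,T})\|_{L^2}\le KB$. With $n=T$ and $D_s=\mathbb E^s\nabla f(X_{i,T})$, Lemma 1 at $r=0$ gives

$$\Big|\frac d{d\varepsilon}\mathbb Ef(X_{i,T})\Big|=\Big|\mathbb E\int_0^\tau D_sp_s\,ds\Big|\le\frac{\gamma KB}\sigma\|p\|_{L^2}.$$

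Integrate in $\varepsilon$, and let $f$ converge almost everywhere to $z\cdot g_{i,T}(z)$. Taking the root mean square over $i$ bounds the change of $(\mathbb EU_i)_i$ by $\gamma KB\sigma^{-1}\|h\|$. The map $U\mapsto\phi$ has norm at most $2$, which proves (13). ∎

Inequality (12) takes the place of Lemma 3 in [4]. That lemma is printed without a first-order term. The term cannot be omitted: subdividing a segment shows that a function with quadratically small increments is constant.

## 4. Convergence Analysis

We now apply Theorem 1 to the unmodified iteration, to changing weights, and to a damped iteration.

### 4.1. Preliminary Lemma

**Lemma 3.** The loss $\mathcal L$ has a minimizer over all controls, and every minimizer is a fixed point of $\mathcal S$.

*Proof.* Set $G_{i,0}=0$ and $V_T(z)=\sum_iG_{i,T}(z_i)$. Define recursively

$$V_t(z)=\sum_iG_{i,t}(z_i)+\inf_u\Big\{\Delta t\sum_iR(u_i)+\mathbb EV_{t+1}(Az+u\Delta t+\sigma\Delta W_t)\Big\},$$

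where the noise is added to every component. By induction, each $V_t$ is finite and Lipschitz. Since $R$ is lower semicontinuous and $R(u)\ge|u|^2/2$, the infimum is attained in a ball independent of $z$. Borel selections of the minimizers give a bounded optimal control by dynamic programming.

Let $\psi$ be any minimizer and let $\mathcal R(\eta)<\infty$. Convexity of $\mathcal R$ and (5) give, as $\varepsilon\downarrow0$,

$$0\le\mathcal L(\psi+\varepsilon(\eta-\psi))-\mathcal L(\psi)\le\varepsilon\big[\mathcal R(\eta)-\mathcal R(\psi)-\langle P[\psi],\eta-\psi\rangle\big]+o(\varepsilon).$$

Thus $\psi$ minimizes $\mathcal R-\langle P[\psi],\cdot\rangle$, whose only minimizer is $\mathcal S\psi$. ∎

### 4.2. Convergence of the Training Loss and the Data Values

**Theorem 2.** Suppose that $q=12\kappa<1$. Then $\mathcal L$ has a unique minimizer $\psi^*$. From any initial control, the iteration (4) satisfies, for $k\ge1$,

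$$\|\psi^k-\psi^*\|\le2K\sqrt\tau\,q^{k-1},\qquad|v(\psi^k)-v(\psi^*)|_N\le2KB\,q^k,$$

$$\mathcal L(\psi^{k+1})-\mathcal L(\psi^*)\le10K^2\tau\,q^{2k-1}.$$

*Proof.* By Lemmas 2 and 3, the set $\mathcal A_0$ contains every minimizer and every $\psi^k$ with $k\ge1$. By (11) with $\gamma=6$, the map $\mathcal S$ is a $q$-contraction of $\mathcal A_0$. This set has diameter at most $2K\sqrt\tau$, which gives uniqueness and the first bound. The second follows from (13).

The control $\psi^{k+1}$ minimizes $\mathcal R-\langle P[\psi^k],\cdot\rangle$. Two applications of (12) at $\psi^k$ therefore give

$$\mathcal L(\psi^{k+1})-\mathcal L(\psi^*)\le\frac q2\big(\|\psi^{k+1}-\psi^k\|^2+\|\psi^*-\psi^k\|^2\big)\le\frac{5q}2\|\psi^k-\psi^*\|^2.\qquad∎$$

**Remark.** If the mean is frozen in the backward pass, as in [3], then $A$ is replaced by $\rho I$ in (3). The proofs of Lemma 2, (11) and (13) still apply. The set $\mathcal A_0$ is closed, by conditional dominated convergence along almost surely convergent subsequences. Hence the first two bounds of Theorem 2 remain valid with $\psi^*$ the unique fixed point, which need not minimize $\mathcal L$.

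### 4.3. Convergence Under Meta Updates

**Corollary 1.** Let $q=12\kappa<1$. Suppose that iteration $k$ uses terminal costs $G^k_{i,T}$ satisfying Assumption 1, with minimizer $\psi^{*,k}$. If

$$\delta_k:=\max_i\|\nabla G^{k+1}_{i,T}-\nabla G^k_{i,T}\|_{L^\infty}\to0,$$

then $\|\psi^k-\psi^{*,k}\|\to0$.

*Proof.* By (3), consecutive iteration maps differ by at most $\sqrt\tau\delta_k$. Their fixed points thus differ by at most $\sqrt\tau\delta_k/(1-q)$. For $k\ge1$,

$$\|\psi^{k+1}-\psi^{*,k+1}\|\le q\|\psi^k-\psi^{*,k}\|+\frac{\sqrt\tau\,\delta_k}{1-q},$$

and the claim follows. ∎

When the weight is not differentiated, we may take $K_T=\|\mathcal V\|_\infty\max_i\mathrm{Lip}(\Phi_i)$. One noise level then works for all weight networks with outputs in $[0,1]$.

### 4.4. Convergence at Every Noise Level

**Theorem 3.** Let $\sigma>0$ be arbitrary. Let $L=C\kappa(1+\kappa)$ be the constant in (11) on $\mathcal A_0$, and put $\alpha=1/(1+L)$. Start from $\psi^0=0$ and set $\psi^{k+1}=(1-\alpha)\psi^k+\alpha\mathcal S\psi^k$. Then the loss is nonincreasing and

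$$\sum_{k\ge0}\|\mathcal S\psi^k-\psi^k\|^2\le(1+L)K^2\tau.$$

For $R(u)=|u|^2/2$, this scheme is gradient descent and the summand is $\|\nabla\mathcal L(\psi^k)\|^2$.

*Proof.* The iterates stay in $\mathcal A_0$. Write $\psi=\psi^k$ and $h=\mathcal S\psi-\psi$. Strong convexity gives

$$\mathcal R(\mathcal S\psi)-\mathcal R(\psi)-\langle P[\psi],h\rangle\le-\tfrac12\|h\|^2,$$

$$\mathcal R(\psi+\alpha h)\le\mathcal R(\psi)+\alpha\big[\mathcal R(\mathcal S\psi)-\mathcal R(\psi)\big]-\tfrac{\alpha(1-\alpha)}2\|h\|^2.$$

Together with (12), these yield

$$\mathcal L(\psi+\alpha h)-\mathcal L(\psi)\le-\tfrac\alpha2\big[2-\alpha(1+L)\big]\|h\|^2=-\tfrac\alpha2\|h\|^2.$$

By (5) and Lemma 2, $\mathcal G$ is $K\sqrt\tau$-Lipschitz. Since $\mathcal R\ge\frac12\|\cdot\|^2$, we have $\inf\mathcal L\ge\mathcal L(0)-K^2\tau/2$. Summing over $k$ finishes the proof. ∎

## 5. Sharpness Verification

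This section shows by explicit examples that the orders in Theorems 1 and 2 cannot be improved. We take $R(u)=|u|^2/2$ and no running state cost. Let $\mathbf e$ be the first coordinate vector.

### 5.1. Oscillation Below the Noise Threshold

**Theorem 4.** Let $\kappa\ge2$. For any inputs $x_i$, take labels $y_i=\mathbf e\cdot(A^Tx)_i$ and the absolute loss $G_{i,T}(z)=K|\mathbf e\cdot z-y_i|$. Start (4) from $\psi^0_{i,t}=K\mathbf e$. Then for all $k\ge0$,

$$\|\psi^{k+2}-\psi^{k+1}\|^2\ge\tfrac25K^2\tau,\qquad|v_i(\psi^{k+1})-v_i(\psi^k)|\ge\tfrac15K|y_i-\bar y|.$$

*Proof.* Here $\mathcal G$ is convex and $\psi^{k+1}=-\nabla\mathcal G(\psi^k)$. Define

$$\mathcal E_k=\mathcal G(\psi^k)+\mathcal G(\psi^{k+1})+\langle\psi^k,\psi^{k+1}\rangle.$$

Then

$$\mathcal E_{k+1}-\mathcal E_k=\mathcal G(\psi^{k+2})-\mathcal G(\psi^k)-\langle\nabla\mathcal G(\psi^k),\psi^{k+2}-\psi^k\rangle\ge0.$$

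Jensen's inequality gives $\mathcal G(\psi)\ge|\langle\psi^0,\psi\rangle|$ for every $\psi$. Hence $\mathcal E_k\ge\mathcal E_0\ge K^2\tau$.

Strong convexity gives $\mathcal L(\psi^k)\le\mathcal L(0)+\frac12\|\psi^{k+1}-\psi^k\|^2$. Therefore

$$\mathcal E_k=\mathcal L(\psi^k)+\mathcal L(\psi^{k+1})-\tfrac12\|\psi^{k+1}-\psi^k\|^2\le2\mathcal L(0)+\tfrac12\|\psi^{k+2}-\psi^{k+1}\|^2.$$

Since $\mathcal L(0)=K\sigma\sqrt{2\tau/\pi}\le\frac25K^2\tau$, the first claim follows.

By induction, all data points receive the same control, directed along $\mathbf e$. As a scalar, it obeys

$$\psi_t^{k+1}=-K\,\mathbb E_t\operatorname{sgn}\Big(\Delta t\sum_{n<T}\psi_n^k+\sigma\,\mathbf e\cdot W_\tau\Big).$$

This map reverses order, and $\psi^1\le\psi^0$. Thus $\psi^{k+2}-\psi^{k+1}$ is a martingale of constant sign, bounded by $2K$. Its squared norm is at most $2K\tau|\psi_0^{k+2}-\psi_0^{k+1}|$, so $|\psi_0^{k+2}-\psi_0^{k+1}|\ge K/5$. The second claim follows because

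$$v_i(\psi^k)=-\frac N{N-1}(y_i-\bar y)\,\psi_0^{k+1}.\qquad∎$$

### 5.2. Optimality of the Error Estimate

**Lemma 4.** Let $d=\sigma=\tau=1$. For every $\kappa>0$ and $T\ge1$, there exist an adapted sequence with $|b_t|\le\kappa$ and a smooth $f$ with bounded derivatives and $|f|\le1$, such that

$$\mathbb Ef'(X)\ge c\,\Gamma,\qquad X=\frac1T\sum_{t<T}b_t+W_1.$$

*Proof.* Put $\lambda_j=100^j(1+\kappa)$, and let $m$ be the number of $j\ge1$ with $100\lambda_j^2\le T$. Since $T<100\lambda_{m+1}^2$, we have $\log(1+T/\kappa^2)\le C(m+1)+2/\kappa$. Thus

$$\Gamma^2\le C\big(1+\kappa^2(m+1)\big).$$

*Case 1: $\kappa^2(m+1)\le1$.* Here $\Gamma\le C$. Take $b=0$ and $f=\sin$.

*Case 2: $m=0$ and $\kappa>1$.* Here $\eta=\min\{1,\kappa/\sqrt T\}\ge1/2000$. Let $\vartheta=\sqrt T\,W_{1-1/T}$, which has variance $T-1$. Use the drift $-\eta\sqrt T\sin\vartheta$ in the last step and no drift before it. For $f(z)=\sin(\sqrt Tz)$,

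$$\mathbb Ef'(X)=\sqrt{T/e}\;\mathbb E\cos(\vartheta-\eta\sin\vartheta)\ge\sqrt{T/e}\;\mathbb E\big[\cos\vartheta+\tfrac\eta2\sin^2\vartheta\big]\ge c\sqrt T.$$

This suffices because $\Gamma^2\le1+T$.

*Case 3: $m\ge1$ and $\kappa^2(m+1)>1$.* Here $\Gamma\le C\kappa\sqrt m$. Regard $b$ as a step function and write $X_s=\int_0^sb+W_s$. On the cell starting at $r$, set

$$b=-\kappa\sin(\lambda_jX_r)\quad\text{if }\ \tfrac1{100}\le\lambda_j^2(1-r)<100\ \text{ for some }1\le j\le m.$$

At most one $j$ qualifies. If none does, set $b=0$.

Itô's formula gives

$$\mathbb Ee^{\mathrm i\xi X_r}=e^{-\xi^2r/2}+\mathrm i\xi\int_0^re^{-\xi^2(r-s)/2}\,\mathbb E[b_se^{\mathrm i\xi X_s}]\,ds,\tag{15}$$

and hence

$$|\mathbb Ee^{\mathrm i\xi X_r}|\le e^{-\xi^2r/2}+2\kappa/|\xi|.\tag{16}$$

Fix $\lambda=\lambda_j$ with $1\le j\le m$, and suppose that $\frac1{100}\le\lambda^2(1-s)\le99$. The cell containing $s$ starts at some $r\ge0.99$, and $b_s=-\kappa\sin(\lambda X_r)$. By (16) with $\xi=2\lambda$, we have $\mathbb E\sin^2(\lambda X_r)\ge0.49$. Also

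$$\lambda\,\mathbb E|X_s-X_r|\le\lambda\kappa/T+\lambda/\sqrt T\le0.11.$$

Therefore $\mathbb E[-b_s\sin(\lambda X_s)]\ge\kappa/3$.

The kernel $\omega(s)=\frac{\lambda^2}2e^{-\lambda^2(1-s)/2}$ has mass at most $1$ on $[0,1]$, and mass at least $0.99$ on these times $s$. The real part of (15) gives

$$\lambda\,\mathbb E\cos(\lambda X)\ge2\int_0^1\omega(s)\,\mathbb E[-b_s\sin(\lambda X_s)]\,ds\ge2\kappa(0.33-0.01)\ge\frac\kappa2.$$

Consequently $Q(z)=m^{-1/2}\sum_{j=1}^m\sin(\lambda_jz)$ satisfies

$$\mathbb EQ'(X)\ge\tfrac12\kappa\sqrt m\ge c\,\Gamma.\tag{17}$$

It remains to replace $Q$ by a function bounded by $1$. Expand $Q^4$ into exponentials. The frequencies are $\xi=\pm\lambda_{j_1}\pm\cdots\pm\lambda_{j_4}$, and each coefficient has modulus $1/(16m^2)$. In each frequency, delete cancelling pairs.

There are $O(m^2)$ terms in which nothing remains. There are $O(j^3+mj)$ terms in which the largest remaining index is $j$. For the latter, $|\xi|\ge\lambda_j/2$, so (16) gives

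$$|\mathbb Ee^{\mathrm i\xi X}|\le(1+2\kappa)/|\xi|\le4\cdot100^{-j}.$$

Summing these bounds yields $\mathbb EQ(X)^4\le C$.

Set $f=\sin(\varepsilon Q)$ and $\zeta=\varepsilon Q-f$, so that $|\zeta|\le\varepsilon^2Q^2$. Apply Lemma 1 to $\zeta$. Since $|D_0|^2\le\mathbb E\int_0^1|D_s|^2ds$,

$$|\mathbb E\zeta'(X)|\le C\Gamma\|\zeta(X)\|_{L^2}\le C\Gamma\varepsilon^2.$$

By (17), $\mathbb Ef'(X)\ge(c\varepsilon-C\varepsilon^2)\Gamma$. A sufficiently small absolute $\varepsilon$ completes the proof. ∎

**Theorem 5.** For all $N,d,a,T,\Delta t,K,\sigma$ as in Section 2, there exist inputs, smooth $K$-Lipschitz terminal costs and distinct $\psi,\psi'\in\mathcal A$ such that

$$\mathcal G(\psi')-\mathcal G(\psi)+\langle P[\psi],\psi'-\psi\rangle\le-c\,\kappa\Gamma\,\|\psi'-\psi\|^2.$$

*Proof.* Rescale as in Lemma 1 and divide the costs by $\sigma^2$. Both sides are divided by $\sigma^2$, so we may assume $\sigma=\tau=1$ and $K=\kappa$.

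Take $b,f$ from Lemma 4, using the Brownian motion $\mathbf e\cdot W$ and $\kappa/2$ in place of $\kappa$. This replacement decreases $\Gamma$ by a factor of at most $2$. Set

$$x_i=0,\qquad G_{i,T}(z)=-\kappa\int_0^{\mathbf e\cdot z}f,\qquad\psi_{i,t}=b_t\mathbf e,\qquad\psi'_{i,t}=(b_t+\varepsilon)\mathbf e.$$

Then $\|\psi'-\psi\|=\varepsilon$, and the left side equals $-\frac12\kappa\varepsilon^2\,\mathbb Ef'(X)+o(\varepsilon^2)$. Take $\varepsilon\in(0,\kappa/2)$ small. ∎

### 5.3. The Convexity Threshold

**Corollary 2.** If $\sigma\ge CK\sqrt\tau(\log eT)^{1/4}$, then $\mathcal L$ is convex on $\mathcal A$ for all state costs satisfying Assumption 1. If $\sigma\le cK\sqrt\tau(\log eT)^{1/4}$, then it is nonconvex on $\mathcal A$ for some smooth costs satisfying Assumption 1.

*Proof.* By (12), the loss is convex when $C\kappa\Gamma\le\frac12$. By Theorem 5, it can be nonconvex when $c\kappa\Gamma>\frac12$. Put $z=\kappa(\log eT)^{1/4}$.

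If $z\le1$, then $\kappa\le1$ and $\Gamma^2\le2+\kappa^2\log eT$. Hence $\kappa\Gamma\le2z$.

If $z\ge1$ and $\kappa\le1$, then $\kappa^2\Gamma^2\ge\kappa^4\log(1+T)\ge z^4/2$. If $\kappa\ge1$, then $\Gamma^2\ge1+\log(1+T)\ge\log eT$. In either case $\kappa\Gamma\ge z/2$. ∎

Thus, for any fixed $0<\kappa<1/12$, a sufficiently fine grid admits nonconvex losses. Theorem 2 still gives convergence to their global minimizers, with the same ratio $12\kappa$.

## 6. Conclusion

The noise in NDDV can replace smoothness of the state costs. The level that guarantees convergence of the unmodified iteration has order $K\sqrt\tau$, whereas the level that guarantees convexity has order $K\sqrt\tau(\log eT)^{1/4}$. The difference arises because a general control can exploit the noise separately at logarithmically many time scales, while the bounded quadratic variation of the co-states prevents the iterates from doing so.

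The analysis assumes exact conditional expectations and makes no claim about the meta loss. It leaves open the exact convergence threshold for $\sigma/(K\sqrt\tau)$, which lies between $1/2$ and $12$.
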